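# A Short Proof That the Same-Decision Probability Is NP-Hard in Naive Bayes Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Same-Decision Probability (SDP)* measures how likely a threshold-based decision is to survive further observations. Chen, Choi, and Darwiche (2014) showed that computing it is NP-hard even in Naive Bayes networks. We give a shorter proof. Two SDP values reveal whether the observations can leave the two classes exactly tied, and in a network built from prime numbers, a tie is an exact cover. The network has binary variables, a uniform prior, no evidence and threshold $1/2$, and its parameters are fractions of polynomial length. The same construction shows that computing the SDP is #P-hard. We also give a brief proof of their companion result, that comparing an expected reward with a threshold is $\mathrm{PP}^{\mathrm{PP}}$-complete in general networks, for polynomial-time reward functions whose values are written in binary.

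## 1. Introduction

A physician who has enough evidence to act may still want to know whether the remaining tests could change her mind. The SDP, due to Darwiche and Choi (2010), is the probability that they would not. For general Bayesian networks, its decision problem is $\mathrm{PP}^{\mathrm{PP}}$-complete (Choi, Xue, & Darwiche, 2012). One might expect Naive Bayes networks to be easy, since their posteriors have a closed form. The main complexity theorem of Chen, Choi, and Darwiche (2014) says that computing the SDP is NP-hard there as well.

In this paper, we prove that theorem from two identities. The first writes the posterior odds as a product, which equals 1 exactly when the observations spell out an exact cover. The second is inclusion–exclusion: the SDPs of the two opposite decisions add up to 1 plus the probability of a tie. The proof uses no logarithms, no gap between possible odds and no rounding. It never evaluates the probability of an instantiation, and its only outside hardness result is the NP-completeness of Exact Cover.

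We discuss earlier work in Section 2 and review the SDP in Section 3. Section 4 proves the theorem and then turns to expected rewards. We conclude in Section 5.

## 2. Related Work

We first fix notation, and then describe the existing proof and the ideas that we borrow.

### 2.1 Notation

We write $X$ for a variable and $x$ for one of its values, with bold letters for sets of variables and their instantiations. The hypothesis variable is $D$, the evidence is $\mathbf{e}$, and the variables still to be observed are $\mathbf{H}$. For a binary $D$ with values $d$ and $\overline{d}$, the odds of $d$ given $\mathbf{h}$ are $O(d \mid \mathbf{h}) = Pr(d \mid \mathbf{h})/Pr(\overline{d} \mid \mathbf{h})$.

In a Naive Bayes network, $D$ is the root and is the only parent of every other variable; these variables are called attributes. A network is given by its conditional probability tables (CPTs), whose entries are fractions with numerator and denominator in binary. Hardness of *computing* a quantity refers, as usual, to polynomial-time Turing reductions.

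### 2.2 The Existing Proof

The only earlier proof that we know is that of Chen, Choi, and Darwiche (2013, 2014). It starts from a Number Partition instance $c_1, \ldots, c_n$ and solves a system of equations for CPTs whose log-odds weights are $\pm c_i$. It then establishes three properties: nonzero total weights have magnitude at least 1, negating an instantiation negates its weight, and negation preserves probability. Together these turn the SDP at threshold $2/3$ into half the probability of a nonzero total weight.

The resulting CPT entries are $1/(2^{c_i}+1)$. As fractions they occupy about $c_i$ bits, which is exponential in the length of $c_i$. One cannot assume that the $c_i$ are small, since Number Partition is then solvable by dynamic programming. The reduction is therefore polynomial when the network is specified by its log-odds weights, but it needs a further step when the CPTs are written out. De Campos (2011) handles a similar issue for MAP by rescaling and rounding. Our construction needs no such step.

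### 2.3 Borrowed Ideas and Neighboring Results

From Chen et al. (2014) we keep the attributes that are noisy copies of the class, and the idea that ties carry the hardness. Corollary 1 also uses their negation symmetry, although Theorem 1 does not.

Encoding sets as products of primes is the standard way to prove Subset Product hard; Garey and Johnson (1979) attribute that result to Yao. Our extra attribute $H_0$ is a multiplicative form of the padding with which Karp (1972) passes from Knapsack to Partition. The multiplicative partition problem itself is studied by Ng, Barketau, Cheng, and Kovalyov (2010).

The closest use of these ideas that we know is by Bhattacharyya et al. (2023). They turn Subset Product numbers $a$ into probabilities $a/(1+a)$, and count ties by a perturbation argument, to show that the total variation distance between product distributions is #P-hard. Related #P-hardness results concern the value of information in Naive Bayes models (Krause & Guestrin, 2009) and the expectation of a logistic regression model (Van den Broeck, Lykov, Schleich, & Suciu, 2021).

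## 3. Same-Decision Probability

We begin with an example. Let $D$ be uniform on $\{+1, -1\}$, and let $d$ denote $D = +1$. Four sensors $H_0, H_1, H_2, H_3$ independently report the value of $D$, and are correct with probabilities $1/3$, $6/7$, $5/6$ and $15/16$. A reading of $+1$ thus multiplies the odds of $d$ by $1/2$, $6$, $5$ or $15$, respectively, and a reading of $-1$ divides them by the same number.

| $h_1$ | $h_2$ | $h_3$ | $O(d \mid \mathbf{h})$ |
|:-:|:-:|:-:|:-:|
| + | + | + | **225** |
| + | − | + | **9** |
| − | + | + | **25/4** |
| + | + | − | **1** |
| − | − | + | 1/4 |
| + | − | − | 1/25 |
| − | + | − | 1/36 |
| − | − | − | 1/900 |

*Table 1: The eight readings with $h_0 = +1$. Bold entries support $d$ at threshold $1/2$. The other eight readings are the negations of these, and have reciprocal odds.*

Suppose that we choose $d$ whenever its probability is at least $1/2$. We choose it before consulting the sensors, and we keep it under nine of the sixteen readings. Their total probability, $173/336$, is the SDP. The general definition follows Choi et al. (2012).

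**Definition 1** (*Same-Decision Probability*). *For a hypothesis $d$ and a threshold $T$ with $Pr(d \mid \mathbf{e}) \geq T$, the SDP with respect to $\mathbf{H}$ is*

$$SDP(d, \mathbf{H}, \mathbf{e}, T) = \sum_{\mathbf{h}\,:\; Pr(d \mid \mathbf{h}, \mathbf{e}) \geq T} Pr(\mathbf{h} \mid \mathbf{e}).$$

When $D$ is binary and uniform, $\mathbf{e}$ is empty and $T = 1/2$, both $d$ and $\overline{d}$ meet the condition of this definition. We then write simply $SDP(d)$ and $SDP(\overline{d})$, and we call $\mathbf{h}$ a *tie* if $O(d \mid \mathbf{h}) = 1$.

The tie in Table 1 occurs because $6 \cdot 5 = 2 \cdot 3 \cdot 5$. That is, the sets of primes $\{2,3\}$ and $\{5\}$ cover $\{2,3,5\}$ exactly. Our proof generalizes this observation.

## 4. The Complexity of the Same-Decision Probability

We treat Naive Bayes networks first, and then expected rewards in general networks.

### 4.1 Hardness in Naive Bayes Networks

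**Theorem 1.** *The SDP is NP-hard to compute in Naive Bayes networks, even when all variables are binary, the prior is uniform, there is no evidence, and $T = 1/2$.*

*Proof.* We reduce from Exact Cover, which is NP-complete (Karp, 1972): given subsets $S_1, \ldots, S_n$ of $\{1, \ldots, m\}$, is there an $I \subseteq \{1, \ldots, n\}$ such that each element lies in $S_i$ for exactly one $i \in I$? Let $p_1, \ldots, p_m$ be the first $m$ primes, and set

$$b = p_1 \cdots p_m, \qquad a_i = \prod_{j \in S_i} p_j \quad (1 \leq i \leq n), \qquad a_0 = \frac{a_1 \cdots a_n}{b^2}.$$

Let $D$ be uniform on $\{+1,-1\}$, and let $d$ denote $D = +1$. For $0 \le i \le n$, let attribute $H_i$ equal $D$ with probability $a_i/(1+a_i)$, and equal $-D$ otherwise. Since $p_m = O(m \log m)$, this network can be written down in polynomial time.

Observing $h_i$ multiplies the odds of $d$ by $a_i^{h_i}$. Hence, with $I = \{i \geq 1 : h_i = h_0\}$,

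$$O(d \mid \mathbf{h}) = \prod_{i=0}^{n} a_i^{h_i} = \Bigl(\frac{1}{b}\prod_{i \in I} a_i\Bigr)^{2h_0}. \tag{1}$$

By unique factorization, $\mathbf{h}$ is a tie iff $I$ is an exact cover. Every $I$ arises from some $\mathbf{h}$, and every $\mathbf{h}$ has positive probability.

Each $\mathbf{h}$ contributes to $SDP(d)$ or to $SDP(\overline{d})$, and it contributes to both iff it is a tie. Therefore

$$SDP(d) + SDP(\overline{d}) = 1 + Pr(\text{tie}). \tag{2}$$

An exact cover thus exists iff the two SDPs sum to more than 1. $\square$

The two SDPs in Equation 2 are in fact equal, so one query is enough. That query also counts the covers.

**Corollary 1.** *Under the restrictions of Theorem 1, deciding whether the SDP exceeds $1/2$ is NP-hard under many-one reductions, and computing the SDP is #P-hard.*

*Proof.* Negating all variables preserves the joint distribution, so $SDP(d) = SDP(\overline{d})$. By Equation 2, $SDP(d) = \frac12 + \frac12 Pr(\text{tie})$, which gives the first claim.

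The ties come in equiprobable pairs $\pm\mathbf{h}$, one pair for each exact cover $I$. Let $Z = \prod_{i=0}^{n}(1+a_i)$. For the member of the pair with $h_0 = +1$,

$$Pr(\mathbf{h}) = Pr(\mathbf{h} \mid d) = \frac{a_0 \prod_{i \in I} a_i}{Z} = \frac{a_0 b}{Z},$$

where the first equality holds because $\mathbf{h}$ is a tie. If there are $c$ exact covers, then

$$SDP(d) = \frac12 + c \cdot \frac{a_0 b}{Z}, \tag{3}$$

and $c$ can be recovered in polynomial time. The perfect matchings of a bipartite graph are the exact covers of its vertices by its edges, and counting them is #P-hard (Valiant, 1979). $\square$

The network of Section 3 is the case $S_1 = \{1,2\}$, $S_2 = \{3\}$, $S_3 = \{2,3\}$. There $c = 1$, $a_0 b = 15$ and $Z = 1008$, so Equation 3 gives $1/2 + 15/1008 = 173/336$.

### 4.2 Expected Rewards in General Networks

Chen et al. (2014) also classify a broader problem, which underlies the non-myopic value of information. A reward function $R$ maps a distribution over $D$, given as a list of fractions, to a number.

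**D-EPT:** The input is a Bayesian network, variables $D$ and $\mathbf{H}$, evidence $\mathbf{e}$ with $Pr(\mathbf{e}) > 0$, and a rational $N$. Decide whether $\mathbb{E} > N$, where

$$\mathbb{E} = \sum_{\mathbf{h}} R(Pr(D \mid \mathbf{h}, \mathbf{e}))\, Pr(\mathbf{h} \mid \mathbf{e}).$$

Their statement leaves the format of rewards open. We assume that $R$ runs in polynomial time and returns a signed binary numeral, possibly with digits after the point. We make no claim for rewards returned as arbitrary fractions or exact reals.

**Theorem 2.** ***D-EPT*** *belongs to $\mathrm{PP}^{\mathrm{PP}}$ for every polynomial-time reward function with values written in binary. It is $\mathrm{PP}^{\mathrm{PP}}$-hard for the reward that is 1 when the probability of $d$ exceeds $1/2$, and 0 otherwise.*

The proof, in Appendix A, uses standard techniques. For membership, it replaces the network sampling and reward-dependent coin of Chen et al. by the sign of a single integer sum.

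## 5. Conclusion

We have shown that the hardness of the SDP in Naive Bayes networks follows from Equations 1 and 2: a tie is an exact cover, and two SDPs detect a tie. Working with products of primes keeps every parameter exact and of polynomial length. It also gives every tie the same probability, so that the SDP counts exact covers.

## Appendix A. Proofs

*Proof of Theorem 2.* For hardness, we use the canonical $\mathrm{PP}^{\mathrm{PP}}$-complete problem MAJ-MAJ-SAT (Wagner, 1986; Torán, 1991). Given a Boolean circuit $\varphi(\mathbf{H}, \mathbf{Y})$ of fan-in two, it asks whether more than half of the $\mathbf{h}$ are such that more than half of the $\mathbf{y}$ satisfy $\varphi(\mathbf{h}, \mathbf{y})$.

View the circuit as a Bayesian network with uniform inputs and deterministic gates, and let $d$ be the event that the output is true. Then $Pr(d \mid \mathbf{h})$ is the fraction of $\mathbf{y}$ that satisfy $\varphi(\mathbf{h}, \mathbf{y})$. With the stated reward and no evidence, the answer is yes iff $\mathbb{E} > 1/2$.

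For membership, we use the usual test for the sign of a sum (Fenner, Fortnow, & Kurtz, 1994). Let $Q$ be the product of the denominators of all CPT entries. Then $Q \cdot Pr(\mathbf{x})$ is a nonnegative, polynomial-time computable integer for each complete instantiation $\mathbf{x}$. So $Q \cdot Pr(d, \mathbf{h}, \mathbf{e})$ is a #P function for each value $d$ of $D$, and binary search with a PP oracle computes it.

Let $s$ be a polynomial bound on the length of the rewards, and let $K$ be $2^s Q$ times the denominator of $N$. Define

$$g(\mathbf{h}) = K \cdot Pr(\mathbf{h}, \mathbf{e}) \cdot \bigl(R(Pr(D \mid \mathbf{h}, \mathbf{e})) - N\bigr),$$

with $g(\mathbf{h}) = 0$ when $Pr(\mathbf{h}, \mathbf{e}) = 0$. This is an integer that can be computed in polynomial time with the oracle, so $|g(\mathbf{h})| < 2^{\ell}$ for some polynomial $\ell$. Moreover,

$$\sum_{\mathbf{h}} g(\mathbf{h}) = K \cdot Pr(\mathbf{e}) \cdot (\mathbb{E} - N).$$

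Encode the instantiations $\mathbf{h}$ by distinct strings of $r$ bits, and set $g = 0$ on unused strings. Using fair coins, choose such a string and an integer $k$ with $-2^{\ell} < k \leq 2^{\ell}$. Accept iff $k$ is at most the value of $g$ on that string. Exactly $2^{\ell} + g$ of the $2^{\ell+1}$ choices of $k$ lead to acceptance. The acceptance probability is therefore

$$\frac12 + \frac{1}{2^{r+\ell+1}} \sum_{\mathbf{h}} g(\mathbf{h}),$$

which exceeds $1/2$ iff $\mathbb{E} > N$. $\square$
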